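\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\DC}{\mathrm{DC}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}

\title{Optimal Rates for Estimating \textit{Perception Coherence} from Mini-Batches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Perception coherence measures how well a student model reproduces the dissimilarity rankings of a teacher model. Its complement, the difference coefficient $\DC$, is known to be estimable from a mini-batch of size $B$ with expected error $O(1/\sqrt B)$. In this paper, we determine the optimal error, up to absolute constants, for every batch size $B\ge3$, every number $m$ of mini-batches and every bound $\delta$ on $\DC$. With $\ell=\min\{B,\log(em)\}$, it is $\min\{\delta,\delta^{1/2}/\sqrt{B\ell}\}$ when dissimilarities have no ties, and $\min\{\delta,\delta^{1/4}/\sqrt{B\ell}\}$ in general. We also find the exact worst-case order of the usual plug-in estimator. Its error decreases as the student becomes more coherent, but averaging it over mini-batches does not improve this order. An explicit debiased estimator gains the factor $\sqrt\ell$. The lower bounds hold for all estimators based on within-batch dissimilarities.
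\end{abstract}

\section{Introduction}

\textbf{Perception coherence and its estimation.} In knowledge distillation, a small student model is trained to imitate a large teacher model. \citet{nguyen} proposed to ask only that the two models rank dissimilarities alike. They measure the failure of this requirement by a difference coefficient $\DC\in[0,1]$, and call $1-\DC$ the global perception coherence. Their Theorem~4.1 states that the plug-in estimator computed on a mini-batch of size $B$ satisfies
\begin{equation}\label{eq:old}
\E\big|\widehat{\DC}_B-\DC\big|\le C/\sqrt B ,
\end{equation}
and their proof gives $C\approx24.6$.

\textbf{What this bound leaves open.} First, training aims to make $\DC$ small, whereas \eqref{eq:old} controls the relative error only when $B\gg\DC^{-2}$. Second, one usually has many mini-batches of a fixed size. The plug-in estimator is biased, and \eqref{eq:old} does not say whether further mini-batches help. Third, \eqref{eq:old} comes with no lower bound.

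\textbf{An overview of our results.} We answer the three questions together. Suppose that $m$ independent mini-batches of size $B$ are available, and set throughout
\[
\ell:=\min\{B,\log(em)\}\ \ge 1 .
\]
Our contributions are the following.
\begin{itemize}
\item We prove that the minimax error over all models with $\DC\le\delta$ has order
\[
\min\Big\{\delta,\frac{\delta^{1/2}}{\sqrt{B\ell}}\Big\}\quad\text{without ties},\qquad
\min\Big\{\delta,\frac{\delta^{1/4}}{\sqrt{B\ell}}\Big\}\quad\text{in general}.
\]
No relation between $m$, $B$ and $\delta$ is required (Section~\ref{sec:minimax}).
\item We construct a debiased estimator whose error is $O(\DC^{1/4}/\sqrt{B\ell})$, and $O(\sqrt{\DC/(B\ell)})$ without ties. It requires no knowledge of $\DC$ (Section~\ref{sec:debiased}).
\item For the plug-in estimator itself, we improve \eqref{eq:old} to $6\,\DC^{1/4}/\sqrt B+2/B$, and to $5\sqrt{\DC/B}$ without ties. We also determine its worst-case order, which does not depend on $m$ (Section~\ref{sec:plugin}).
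\end{itemize}

\section{Related Work}

\textbf{Ordinal comparison of representations.} To our knowledge, \eqref{eq:old} is the best previous guarantee for $\DC$. \citet{soares} study the proportion of triplets on which two representations agree, and give Hoeffding-type bounds for it. That index has an unbiased estimator based on three points. In contrast, $\DC$ is Spearman's footrule averaged over reference points, and it involves the absolute value of a conditional expectation. Without ties, the two quantities are comparable by the inequality of \citet{dg}, which we use below.

\textbf{Estimation of non-smooth functionals.} Reducing bias by polynomial approximation, and proving optimality by matching moments, goes back to \citet{lns} and \citet{cailow}. For the $L_1$ distance between discrete distributions, \citet{jhw} obtain a bias of order $\min\{q,\sqrt{q/(n\log n)}\}$ from $n$ samples at a symbol of mass $q$. We follow their idea of approximating $|p-p'|$ by a polynomial that vanishes at the origin and is more accurate near it.

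\textbf{Populations of parameters.} The closest statistical problem has $N$ independent coins, each tossed $n$ times. \citet{tkv} and \citet{vkvk} obtain the rates $1/n$ and $1/\sqrt{n\log N}$, in their respective ranges, for the distribution of the biases. A recent preprint \citep{threshold} gives these rates, with an additional term $N^{-1/2}$, for the mean absolute deviation of the bias from a given point. Our bound on Bernstein coefficients (Lemma~\ref{lem:coef}) adapts the generating-function argument of \citet{vkvk}. We need a version without their polynomial prefactor, since $B$ may be arbitrarily large compared with $m$.

\textbf{Dependence within a mini-batch.} The results for independent coins do not determine our rates, because all reference points of a mini-batch are compared with the same points. Indeed, although there are $mB$ reference points, the correct logarithm is $\log m$ and not $\log(mB)$. Our lower bound uses a fixed family of parameters that every mini-batch observes in a new, unknown order. Such permutation mixtures are studied by \citet{hnw}. We control them by hiding one parameter at a time among uninformative ones, in the spirit of the privacy blanket of \citet{balle}.

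\section{Our method}

\subsection{Difference coefficient and other notions}

A \emph{configuration} consists of a distribution $\mathcal D$ on an input space $\mathcal X$ and two symmetric measurable dissimilarities $d_1,d_2:\mathcal X^2\to\mathbb R$, those of the teacher and the student. The variables $X,Y,Z$ are independent with law $\mathcal D$.

\begin{definition}[Difference coefficient, \citealp{nguyen}]
Let $F_i(x,y):=\PP(d_i(x,Z)\le d_i(x,y))$ and $\Delta:=F_1-F_2$. The difference coefficient is $\DC:=\E|\Delta(X,Y)|$.
\end{definition}

\begin{definition}[Tie-free configuration]
A configuration is tie-free if, for $i\in\{1,2\}$ and all $x,y\in\mathcal X$, the law of $d_i(x,Z)$ has no atom and $d_i(x,x)\le d_i(x,y)$.
\end{definition}

\begin{definition}[Disagreement probability]
Let
\[
\xi(x,y,z):=\one\{d_1(x,z)\le d_1(x,y)\}-\one\{d_2(x,z)\le d_2(x,y)\}
\]
and $p_\pm(x,y):=\PP(\xi(x,y,Z)=\pm1)$. The disagreement probability is $K:=\PP(\xi(X,Y,Z)\ne0)$.
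\end{definition}

Thus $\DC=\E|p_+-p_-|$ and $K=\E[p_++p_-]$, with $p_\pm$ evaluated at $(X,Y)$. The sampling noise is governed by $K$, so we first compare it with $\DC$. The tie-free case is a continuous form of the Diaconis--Graham inequality.

\begin{prop}\label{prop:K}
Every configuration satisfies $\DC\le K\le4\sqrt{\DC}$. A tie-free configuration satisfies $K\le2\,\DC$.
\end{prop}

\begin{proof}
The inequality $\DC\le K$ is clear. By symmetry between the models, it suffices to bound the probability of $E:=\{\xi(X,Y,Z)=1\}$. Write $U=F_1(X,Y)$, $V=F_2(X,Y)$, $U'=F_1(X,Z)$ and $V'=F_2(X,Z)$. For any $u$ depending on $(X,Y)$,
\begin{equation}\label{eq:cdf}
\PP\big(d_2(X,Z)>d_2(X,Y),\ V'\le u\ \big|\ X,Y\big)\le(u-V)_+ .
\end{equation}
Indeed, the event is empty if $u<V$. Otherwise, $\{V'\le u\}$ has conditional probability at most $u$, and it contains $\{d_2(X,Z)\le d_2(X,Y)\}$, which has conditional probability $V$.

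Let $\varepsilon>0$. By \eqref{eq:cdf}, $\PP(E,\,V'\le V+\varepsilon)\le\varepsilon$. On the rest of $E$ we have $U'\le U$ and $V'>V+\varepsilon$, so $(U-V)_++(V'-U')_+>\varepsilon$. This last sum has mean $\DC$. Markov's inequality gives $\PP(E)\le\varepsilon+\DC/\varepsilon$, whence $\PP(E)\le2\sqrt{\DC}$.

Now assume that there are no ties. By \eqref{eq:cdf}, $\PP(E,\,V'\le U)\le\E(U-V)_+$. On the rest of $E$ we have, almost surely, $d_1(X,Y)>d_1(X,Z)$ and $U\le V'$. The analogue of \eqref{eq:cdf} for $d_1$, given $(X,Z)$, bounds this probability by $\E(V'-U')_+$. Hence $\PP(E)\le\DC$.
\end{proof}

\subsection{Estimation from mini-batches with a debiasing polynomial}

We observe $m$ independent mini-batches, each made of $B$ i.i.d.\ inputs. An \emph{estimator} is any measurable function of the $2m$ within-batch dissimilarity matrices.

\begin{definition}[Plug-in estimator]
For a mini-batch $X_1,\dots,X_B$, the estimator of \citet{nguyen} can be written as
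\[
\widehat{\DC}_B=\frac1{B^3}\sum_{i,j=1}^B\Big|\sum_{l=1}^B\xi(X_i,X_j,X_l)\Big| .
\]
We denote by $\widehat{\DC}_{m,B}$ its average over the $m$ mini-batches.
\end{definition}

To reduce the bias, we replace $|p_+-p_-|$ by a polynomial. For an integer $k\ge1$, consider the Jackson kernel
\[
J_k(\phi):=c_k\Big(\frac{\sin(k\phi/2)}{\sin(\phi/2)}\Big)^4,
\]
normalized to be a probability density on $[-\pi,\pi]$. For $p=(1-\cos\theta)/2$ with $\theta\in[0,\pi]$, put $p^\phi:=(1-\cos(\theta+\phi))/2$. With $\Phi,\Phi'$ independent of density $J_k$, let
\[
Q_k(p,p'):=\E\big|p^{\Phi}-(p')^{\Phi'}\big|,\qquad P_k:=Q_k-Q_k(0,0).
\]
By Lemma~\ref{lem:poly}, $P_k$ is a polynomial of degree at most $D:=2k-2$ in each variable.

For $B\ge8$, take $n:=\lfloor B/4\rfloor$ and $k:=\lceil\sqrt{n\ell}/10\rceil$. Since $\ell\le B\le6n$, we have $D\le\sqrt{n\ell}/5\le n/2$. There are therefore unique coefficients $g(a,b)$ such that
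\begin{equation}\label{eq:g}
P_k(p,p')=\sum_{a,b=0}^n g(a,b)\binom na p^a(1-p)^{n-a}\binom nb (p')^b(1-p')^{n-b}.
\end{equation}

\begin{definition}[Debiased estimator]
For $B\ge8$, split the first $4n$ points of a mini-batch into four groups $(X_i)$, $(Y_i)$, $(Z_i)$, $(Z'_i)$ of size $n$. Let
\[
N_i^+:=\#\{j:\xi(X_i,Y_i,Z_j)=1\},\qquad N_i^-:=\#\{j:\xi(X_i,Y_i,Z'_j)=-1\},
\]
\[
G:=\frac1n\sum_{i=1}^n g(N_i^+,N_i^-),\qquad \widehat K:=\frac1n\sum_{i=1}^n\frac{N_i^++N_i^-}{n}.
\]
Let $\overline G$ and $\overline K$ be the averages of $G$ and $\widehat K$ over the $m$ mini-batches. We define
\[
\widetilde{\DC}_{m,B}:=\min\big\{\max\{\overline G,0\},\ \overline K\big\}.
\]
For $B<8$, we set $\widetilde{\DC}_{m,B}:=0$.
\end{definition}

\section{Theoretical aspects}

We state the optimal rate in Section~\ref{sec:minimax}. We then treat the debiased estimator in Section~\ref{sec:debiased} and the plug-in estimator in Section~\ref{sec:plugin}. Throughout, $m\ge1$, $B\ge3$ and $\delta\in(0,1]$ are arbitrary, and $\asymp$ means equality up to absolute positive constants. Let $\mathcal C(\delta)$ be the class of all configurations with $\DC\le\delta$, and $\mathcal C_{\rm tf}(\delta)$ its tie-free subclass. No smoothness or margin condition is imposed.

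\subsection{Optimal convergence rate}\label{sec:minimax}

\begin{theorem}[Minimax rate]\label{thm:minimax}
With the infimum taken over all estimators $S$,
\begin{align*}
\inf_S\sup_{\mathcal C_{\rm tf}(\delta)}\E|S-\DC|&\asymp\min\bigg\{\delta,\ \frac{\delta^{1/2}}{\sqrt{B\min\{B,\log(em)\}}}\bigg\},\\
\inf_S\sup_{\mathcal C(\delta)}\E|S-\DC|&\asymp\min\bigg\{\delta,\ \frac{\delta^{1/4}}{\sqrt{B\min\{B,\log(em)\}}}\bigg\}.
\end{align*}
Both statements remain true if $d_1$ and $d_2$ are required to be metrics.
\end{theorem}

The proof is given in Appendix~\ref{app:minimax}.

\textbf{Discussion.} The case $m=1$, $\delta=1$ shows that the order in \eqref{eq:old} is optimal for one mini-batch and an arbitrary student. The rate improves when $\delta$ is small or $m$ is large. For $\delta=1$, it moves from $1/\sqrt B$ to $1/B$ as $m$ grows, and then stops. Thus a small worst-case error $\varepsilon$ is attainable exactly when, up to constants, $B\ge1/\varepsilon$ and $\log(em)\ge1/(B\varepsilon^2)$.

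\subsection{Expected convergence of the debiased estimator}\label{sec:debiased}

\begin{theorem}[Debiased estimator]\label{thm:debiased}
There is an absolute constant $C$ such that, for every configuration,
\[
\E\big|\widetilde{\DC}_{m,B}-\DC\big|\le\min\Big\{2K,\ C\sqrt{\frac{K}{B\ell}}\Big\}.
\]
In particular, the error is at most $2C\,\DC^{1/4}/\sqrt{B\ell}$. In the tie-free case it is at most $\min\{4\,\DC,\ C\sqrt{2\,\DC/(B\ell)}\}$.
\end{theorem}

The proof is given in Appendix~\ref{app:debiased}. The estimator depends only on $m$ and $B$. It is therefore rate-optimal on all the classes $\mathcal C_{\rm tf}(\delta)$ simultaneously. On $\mathcal C(\delta)$, the optimal rate is attained by this estimator or by the constant $0$, according to which term of the minimum is smaller.

\subsection{Expected convergence of the plug-in estimator}\label{sec:plugin}

\begin{theorem}[Plug-in estimator]\label{thm:plugin}
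The following statements hold.
\begin{enumerate}
\item \textbf{Upper bounds.} For every configuration,
\[
\E\big|\widehat{\DC}_{m,B}-\DC\big|\le\frac{6\,\DC^{1/4}}{\sqrt B}+\frac2B .
\]
In the tie-free case, the error is at most $\min\{3\,\DC,\ 5\sqrt{\DC/B}\}$.
\item \textbf{Sharpness.} For every $m$,
\[
\sup_{\mathcal C(\delta)}\E\big|\widehat{\DC}_{m,B}-\DC\big|\asymp\frac{\delta^{1/4}}{\sqrt B}+\frac1B,\qquad
\sup_{\mathcal C_{\rm tf}(\delta)}\E\big|\widehat{\DC}_{m,B}-\DC\big|\asymp\min\Big\{\delta,\sqrt{\frac\delta B}\Big\}.
\]
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:plugin}.

\textbf{Discussion.} With $m=1$, the first bound implies \eqref{eq:old} with $C=8$. Without ties, the relative error is small as soon as $B\gg\DC^{-1}$, and the plug-in estimator is rate-optimal for one mini-batch. With many mini-batches, its bias prevents any gain in the worst case.

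\section{Scope and Practical Considerations}

\textbf{Scope.} As in \eqref{eq:old}, the two models are fixed independently of the mini-batches. If dissimilarities between different mini-batches are also computed, the data form one mini-batch of size $mB$, and the results apply with these parameters. The lower bounds use general metric spaces. We do not claim them for Euclidean or cosine features of a fixed dimension.

\textbf{Worst case and typical case.} A given pair of models can be easier than the worst case. In the CIFAR10 ablation of \citet{nguyen}, the deviations from the full-data value are $0.0102$, $0.0050$, $0.0025$ and $0.0012$ for $B=32,64,128,256$, which suggests a bias of order $1/B$. Theorem~\ref{thm:plugin} shows that such behavior cannot be guaranteed without further assumptions.

\textbf{Computational complexity.} The table $g$ is computed once, after which the debiased estimator needs $O(B^2)$ operations per mini-batch. Its constants were chosen to keep the proof short, and we have not evaluated it experimentally.

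\section{Discussion and Conclusion}

We determined how accurately perception coherence can be estimated from mini-batches. A more coherent student is easier to evaluate, with an exponent that depends on the presence of ties. Additional mini-batches multiply the effective batch size by $\min\{B,\log(em)\}$, provided that the bias is corrected. Two questions remain open: the sharp constants, and the optimal rate for features of a fixed dimension.

\begin{thebibliography}{99}
\bibitem[arXiv:2612.48663(2027)]{threshold} \emph{Estimating majority-vote accuracy and other threshold metrics from few answers: minimax rates}. Preprint arXiv:2612.48663, Appendix K, 2027.
\bibitem[Balle et~al.(2019)]{balle} B.~Balle, J.~Bell, A.~Gasc\'on, and K.~Nissim. The privacy blanket of the shuffle model. In \emph{CRYPTO}, 2019.
\bibitem[Boucheron et~al.(2013)]{blm} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
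\bibitem[Cai and Low(2011)]{cailow} T.~T. Cai and M.~G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics}, 39, 2011.
\bibitem[Cover and Thomas(2006)]{ct} T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}. Wiley, second edition, 2006.
\bibitem[DeVore and Lorentz(1993)]{dl} R.~A. DeVore and G.~G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.
\bibitem[Diaconis and Graham(1977)]{dg} P.~Diaconis and R.~L. Graham. Spearman's footrule as a measure of disarray. \emph{Journal of the Royal Statistical Society B}, 39:262--268, 1977.
\bibitem[Han and Niles-Weed(2024)]{hnw} Y.~Han and J.~Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.
\bibitem[Hoeffding(1948)]{hoeffding} W.~Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics}, 19, 1948.
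\bibitem[Jiao et~al.(2018)]{jhw} J.~Jiao, Y.~Han, and T.~Weissman. Minimax estimation of the $L_1$ distance. \emph{IEEE Transactions on Information Theory}, 64, 2018.
\bibitem[Lepski et~al.(1999)]{lns} O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113, 1999.
\bibitem[Nguyen et~al.(2026)]{nguyen} H.-V. Nguyen, F.~Gamboa, S.~Zhang, R.~Chhaibi, S.~Gratton, and T.~Giaccone. Feature representation transferring to lightweight models via perception coherence. \emph{Transactions on Machine Learning Research}, 2026. arXiv:2505.06595.
\bibitem[Soares et~al.(2026)]{soares} D.~Soares, P.~Gawade, A.~Dittadi, and E.~Szczurek. Scalable and interpretable representation alignment with ordinal similarity. In \emph{ICML}, 2026. arXiv:2606.16379.
\bibitem[Tian et~al.(2017)]{tkv} K.~Tian, W.~Kong, and G.~Valiant. Learning populations of parameters. In \emph{NeurIPS}, 2017.
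\bibitem[Vinayak et~al.(2019)]{vkvk} R.~K. Vinayak, W.~Kong, G.~Valiant, and S.~M. Kakade. Maximum likelihood estimation for learning populations of parameters. In \emph{ICML}, 2019.
\end{thebibliography}

\appendix

\section{Convergence of the debiased estimator}\label{app:debiased}

\subsection{Proof of Theorem \ref{thm:debiased}}

\begin{proof}
If $B<8$, the error is $\DC\le K\le7\sqrt{K/(B\ell)}$. Assume now that $B\ge8$.

\textbf{Step 1: Bound the bias.} Given $(X_i,Y_i)$, the counts $N_i^+$ and $N_i^-$ are independent binomial variables with parameters $(n,p_+)$ and $(n,p_-)$. By \eqref{eq:g}, $\E G=\E P_k(p_+,p_-)$. Lemma~\ref{lem:poly} and Jensen's inequality give
\[
|\E G-\DC|\le\frac{9\sqrt K}{k}\le90\sqrt{\frac K{n\ell}} .
\]

\textbf{Step 2: Bound the increments of $g$.} We have $g(0,0)=P_k(0,0)=0$. We claim that
\begin{equation}\label{eq:lip}
|g(a,b)-g(a',b')|\le\frac An\big(|a-a'|+|b-b'|\big),\qquad A:=128\,e^{\ell/4}.
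\end{equation}
If $D=0$, then $g=0$. Otherwise, differentiating \eqref{eq:g} shows that the numbers $n(g(a+1,b)-g(a,b))$ are the Bernstein coefficients of $\partial_pP_k$ in the bases of degrees $n-1$ and $n$. By Lemma~\ref{lem:poly}, this derivative is bounded by $8$, and its degrees are at most $D-1\le(n-1)/2$ and $D\le n/2$.

Apply Lemma~\ref{lem:coef} in $p$ for fixed $p'$. Each resulting coefficient is a polynomial of degree at most $D$ in $p'$, to which we apply the lemma again. As $(D-1)^2/(n-1)\le D^2/n\le\ell/25$, we obtain the bound $8\cdot16\,e^{4D^2/n}\le A$. The other variable is symmetric, and \eqref{eq:lip} follows.

\textbf{Step 3: Bound the variance.} We use the Efron--Stein inequality \citep[Theorem~3.1]{blm}: for a function $G$ of independent variables, $\Var G\le\sum_j\E(G-G_j)^2$ whenever each $G_j$ does not depend on the $j$th variable. Here the variables are the pairs $(X_i,Y_i)$ and the points $Z_j$ and $Z'_j$.

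For the pair $(X_i,Y_i)$, we delete its summand. By \eqref{eq:lip}, this changes $G$ by at most $\frac An\cdot\frac{N_i^++N_i^-}n$. The last fraction lies in $[0,2]$ and has mean $K$, so the mean squared change is at most $2A^2K/n^2$.

For the point $Z_j$, we delete its contribution to all the counts. This changes $G$ by at most $\frac An\cdot\frac1n\sum_i\one\{\xi(X_i,Y_i,Z_j)=1\}$, so the mean squared change is at most $A^2\E[p_+]/n^2$. For $Z'_j$ we get $A^2\E[p_-]/n^2$. Summing, we find
\[
\Var G\le3A^2K/n .
\]
The same argument with $g(a,b)=(a+b)/n$ gives $\Var\widehat K\le3K/n$, and $\E\widehat K=K$.

\textbf{Final bound.} Since $\DC=\min\{\max\{\DC,0\},K\}$, we have $|\widetilde{\DC}_{m,B}-\DC|\le|\overline G-\DC|+|\overline K-K|$. Therefore
\[
\E\big|\widetilde{\DC}_{m,B}-\DC\big|\le90\sqrt{\frac K{n\ell}}+(A+1)\sqrt{\frac{3K}{nm}} .
\]
As $m\ge e^{\ell-1}$, we have $(A+1)/\sqrt m\le129\,e^{1/2-\ell/4}=O(\ell^{-1/2})$. Together with $n\ge B/6$, this gives the bound $C\sqrt{K/(B\ell)}$. The error is also at most $\E\overline K+\DC\le2K$. The remaining statements follow from Proposition~\ref{prop:K}.
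\end{proof}

\subsection{Technical lemmas}

The first two lemmas use classical arguments of approximation theory \citep{dl}.

\begin{lemma}\label{lem:kernel}
The kernel $J_k$ is an even trigonometric polynomial of degree $2k-2$ with nonnegative Fourier coefficients. Moreover, $J_k(0)\ge k/(2\pi)$ and $\E\sin^2(\Phi/2)\le k^{-2}$.
\end{lemma}

\begin{proof}
We have $J_k=c_k\Gamma^2$, where $\Gamma(\phi)=\sum_{|j|<k}(k-|j|)e^{\mathrm ij\phi}$. This proves the first claim. By Parseval's identity, $c_k^{-1}=2\pi k(2k^2+1)/3\in[\pi k^3,2\pi k^3]$. Finally, $J_k(0)=c_kk^4$ and
\[
\E\sin^2(\Phi/2)=c_k\int_{-\pi}^\pi\Gamma(\phi)\,\frac{1-\cos k\phi}2\,d\phi=c_k\pi k .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:poly}
The function $P_k$ is a polynomial of degree at most $2k-2$ in each variable. On $[0,1]^2$, its two partial derivatives are bounded by $8$ in absolute value, and
\[
\big|P_k(p,p')-|p-p'|\big|\le9\sqrt{p+p'}/k .
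\]
\end{lemma}

\begin{proof}
\textbf{1. Degree.} In the angles $(\theta,\theta')$, $Q_k$ is the convolution of $J_k\otimes J_k$ with a function that is even in each angle. Hence it is a polynomial of degree at most $2k-2$ in each of $\cos\theta$ and $\cos\theta'$.

\textbf{2. Derivatives.} Fix $c\in[0,1]$, and let $f(p)=|p-c|$ and $f_k(p)=\E f(p^\Phi)$. Differentiation in $\theta$ gives
\[
f_k'(p)\sin\theta=\E[f'(p^\Phi)\cos\Phi]\sin\theta+I(\theta)\cos\theta,\qquad I(\theta):=\E[f'(p^\Phi)\sin\Phi].
\]
The function $I$ extends to an odd trigonometric polynomial of degree at most $2k-1$, and $|I|\le2\,\E|\sin(\Phi/2)|\le2/k$. Bernstein's inequality states that $\|I'\|_\infty\le(\deg I)\|I\|_\infty$, so $|I'|\le4$. Since $I(0)=I(\pi)=0$, we get $|I(\theta)|\le2\pi\sin\theta$ on $[0,\pi]$. Hence $|f_k'|\le1+2\pi\le8$. Averaging over $c=(p')^{\Phi'}$ bounds $\partial_pP_k$, and the other derivative is symmetric.

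\textbf{3. Approximation error.} We have $|p^\phi-p|=|\sin(\phi/2)\sin(\theta+\phi/2)|$ and $\sin\theta\le2\sqrt p$. By Lemma~\ref{lem:kernel}, $\E|p^\Phi-p|\le2\sqrt p/k+k^{-2}$. In particular, $0\le Q_k(0,0)\le2k^{-2}$. With $q=p+p'$, the error is thus at most $3\sqrt q/k+4/k^2$, which suffices when $\sqrt q\ge1/k$. When $\sqrt q<1/k$, the derivative bound and $P_k(0,0)=0$ show that the error is at most $9q\le9\sqrt q/k$.
\end{proof}

\begin{lemma}\label{lem:coef}
Let $Q(p)=\sum_{j=0}^nb_j\binom njp^j(1-p)^{n-j}$ have degree at most $D\le n/2$, and assume that $|Q|\le1$ on $[0,1]$. Then $|b_j|\le4e^{2D^2/n}$ for all $j$.
\end{lemma}

\begin{proof}
We have $b_0=Q(0)$ and $b_n=Q(1)$. Fix $0<j<n$, and put $p=j/n$ and $\sigma^2=np(1-p)$. For $|\phi|<\pi$, let $x=\sqrt p\,e^{\mathrm i\phi/2}$, $y=\sqrt{1-p}$ and
\[
H(\phi):=\sum_{l=0}^nb_l\binom nlp^l(1-p)^{n-l}e^{\mathrm il\phi}=(x^2+y^2)^n\,Q\Big(\frac{x^2}{x^2+y^2}\Big).
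\]
Let $t=2\sqrt{p(1-p)}\,|\sin(\phi/2)|<1$. The two numbers $|y\pm\mathrm ix|^2$ are $1+t$ and $1-t$, so $|x^2+y^2|^2=1-t^2$. With $w=(y+\mathrm ix)/(y-\mathrm ix)$, the argument of $Q$ equals $(2-w-w^{-1})/4$.

The polynomial $w^DQ((2-w-w^{-1})/4)$ is bounded by $1$ on the unit circle. The maximum principle and the symmetry $w\leftrightarrow w^{-1}$ give $|Q((2-w-w^{-1})/4)|\le\max\{|w|,|w|^{-1}\}^D$. Consequently,
\[
|H(\phi)|\le(1-t^2)^{(n-D)/2}(1+t)^D\le e^{-nt^2/4+Dt}\le e^{2D^2/n}e^{-nt^2/8}\le e^{2D^2/n}e^{-\sigma^2\phi^2/(2\pi^2)} .
\]
Taking the $j$th Fourier coefficient of $H$ and bounding by a Gaussian integral, we obtain
\[
|b_j|\binom njp^j(1-p)^{n-j}\le\frac{\sqrt{\pi/2}}{\sigma}\,e^{2D^2/n}.
\]
For $p=j/n$, Stirling's formula gives $\binom njp^j(1-p)^{n-j}\ge1/(\sqrt8\,\sigma)$ \citep[Lemma~17.5.1]{ct}. As $2\sqrt\pi\le4$, the lemma follows.
\end{proof}

\section{The minimax rate}\label{app:minimax}

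\subsection{A family of configurations}\label{app:family}

Let $\pi_1,\dots,\pi_R$ be distributions on $\{-1,0,1\}$, and let $0<\varepsilon<1/3$. An input is of one of two kinds, each with probability $1/2$:
\begin{itemize}
\item an \emph{anchor} $(a,u)$, whose label $a$ is uniform on $\{1,\dots,R\}$;
\item a \emph{voter} $(v,u)$, where $v\in\{-1,0,1\}^R$ has law $\pi_1\otimes\dots\otimes\pi_R$.
\end{itemize}
In both cases, the coordinate $u$ is independent and uniform on $[0,1]$. We set $d_i(x,x)=0$. Two distinct points of the same kind, with coordinates $u$ and $u'$, have dissimilarity $5+(u+u')/2$ in both models. An anchor $(a,u)$ and a voter $(v,u')$ have dissimilarity $3+u+\varepsilon o_i$ in model $i$, where
\[
(o_1,o_2)=\begin{cases}(1-v_a+u',\ 1+v_a+u')&\text{in the \emph{tie-free version}},\\
(\one\{v_a=-1\},\ \one\{v_a=1\})&\text{in the \emph{tied version}}.\end{cases}
\]
All off-diagonal values lie in $[3,6]$, so $d_1$ and $d_2$ are metrics. The first version is indeed tie-free, because of the uniform coordinates.

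For a distribution $\pi$ with $\alpha=\pi(1)$ and $\beta=\pi(-1)$, define
\[
\psi(\pi):=(1-\alpha-\beta)|\alpha-\beta|+\begin{cases}\alpha(1-\alpha)+\beta(1-\beta)&\text{in the tie-free version},\\ 2\alpha\beta&\text{in the tied version}.\end{cases}
\]
We claim that
\begin{equation}\label{eq:Psi}
\Psi\le\DC\le\Psi+\varepsilon,\qquad\text{where }\ \Psi:=\frac1{8R}\sum_{a=1}^R\psi(\pi_a).
\end{equation}
To check this, note that points of different kinds are at distance less than $5$, and consider three cases.
\begin{itemize}
\item If $x$ and $y$ are of the same kind, then $\Delta(x,y)=0$.
\item Let $x$ be an anchor with label $a$, and $y$ a voter with $v_a=0$, $1$ or $-1$. Then $2|\Delta(x,y)|$ equals respectively $|\alpha-\beta|$, $1-\alpha$, $1-\beta$ in the tie-free version, and $|\alpha-\beta|$, $\beta$, $\alpha$ in the tied version, where $\alpha,\beta$ refer to $\pi_a$. These pairs have total probability $1/4$ and contribute $\Psi$.
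\item Let $x$ be a voter and $y$ an anchor. Then $\xi(x,y,z)\ne0$ forces $z$ to be an anchor whose coordinate is within $3\varepsilon$ of that of $y$. Hence $|\Delta(x,y)|\le3\varepsilon$, and these pairs contribute at most $\varepsilon$.
\end{itemize}

\subsection{Proof of Theorem \ref{thm:minimax}}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:debiased} and from the estimator $S=0$. We prove the two lower bounds together. We use the tie-free version with $\kappa=1/2$, and the tied version with $\kappa=1/4$.

\textbf{Step 1: Choose two priors.} Let $C_0\ge10$ be a sufficiently large absolute constant. In this proof, set
\[
k=\lceil C_0\ell\rceil,\quad s=\frac{\delta^\kappa}{32},\quad
\eta=\frac1{32}\min\Big\{\delta^{1-\kappa},\frac1k\sqrt{\frac\ell B}\Big\},\quad T=k\eta,\quad h=s\eta .
\]
Then $\eta\le s\le1/32$ and $T\le\frac1{32}\sqrt{\ell/B}\le1/32$. Moreover,
\begin{equation}\label{eq:h}
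\frac1{2048\,C_0}\min\Big\{\delta,\frac{\delta^\kappa}{\sqrt{B\ell}}\Big\}\le h\le\frac\delta{1024}.
\end{equation}
For $\tau\in[-1,1]$, define distributions $\pi^\tau$ and $\pi^*$ by
\[
\pi^\tau(\pm1)=(s\pm T\tau)^2,\qquad\pi^*(\pm1)=s^2+T^2,
\]
with the remaining mass at $0$. Let $r_0=\lceil(em)^5\rceil$, $r=k^5r_0$, $R=r+r_0$ and $\varepsilon=h/3200$.

Take $\mu_0,\mu_1$ from Lemma~\ref{lem:priors}. Under prior $\nu\in\{0,1\}$, draw $\tau_1,\dots,\tau_r$ independently from $\mu_\nu$. Put $\pi_a=\pi^{\tau_a}$ for $a\le r$, and $\pi_a=\pi^*$ for $a>r$. The same configuration is then used for all $m$ mini-batches. Let $M_\nu$ be the mean of $\Psi$ under prior $\nu$.

\textbf{Step 2: Separate the means.} In both versions, $\psi(\pi^\tau)$ is the sum of $4sT|\tau|(1-2s^2-2T^2\tau^2)$ and a polynomial of degree at most $4$ in $\tau$. The polynomial has the same mean under $\mu_0$ and $\mu_1$. Since $r/R\ge1/2$ and $\int|\tau|^3d\mu_\nu\le k^{-2}$,
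\begin{equation}\label{eq:gap}
M_1-M_0\ge\frac{sT}4\Big(\frac{1-2s^2}{80k}-\frac{2T^2}{k^2}\Big)\ge\frac{sT}{400k}=\frac h{400}.
\end{equation}

\textbf{Step 3: Control the value of $\DC$.} We use $T^2\int\tau^2d\mu_\nu\le\eta^2$ and $T^2r_0/R\le\eta^2$. In the tie-free version, $\psi\le2(\alpha+\beta)$ gives $M_\nu\le(s^2+2\eta^2)/2$. In the tied version,
\[
\psi(\pi^\tau)\le4sT|\tau|+2s^4+2T^4\tau^4,\qquad\psi(\pi^*)\le4s^4+4T^4,
\]
so $8M_\nu\le4s\eta+4s^4+6T^2\eta^2$. In both cases, $M_\nu\le\delta/2$.

On the simplex, $\psi$ is $3$-Lipschitz in $(\alpha,\beta)$ for the norm $|\alpha|+|\beta|$. Hence $\psi(\pi^\tau)$ differs from its value at $\tau=0$ by at most $6(2sT+T^2)\le18k^2h$. By independence of the $\tau_a$, we get $\Var\Psi\le6k^4h^2/r\le6h^2/k$. For $C_0$ large enough, Chebyshev's inequality and \eqref{eq:Psi} show that the event
\[
\mathcal E_\nu:=\{|\DC-M_\nu|\le h/1600\}
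\]
has probability at least $0.9$ under prior $\nu$. On this event, $\DC\le\delta$.

\textbf{Step 4: Reduce the data to shuffled arrays.} Given the $\pi_a$, a mini-batch can be generated as follows. Draw an $R\times B$ array with independent entries, those of row $a$ having law $\pi_a$. Independently, draw a kind, a coordinate and a label for each of the $B$ positions. If position $l$ is a voter, give it the $l$th column of the array.

The dissimilarity matrices are determined by the kinds, the coordinates, and the contents of the rows selected by the labels. The labels are i.i.d.\ uniform and do not otherwise enter the matrices. Thus the conditional law of the matrices given the array does not depend on the $\pi_a$, and it is unchanged when the rows are permuted.

We pass from prior $0$ to prior $1$ by changing the law of one $\tau_a$ at a time. Consider one such change, and let $\mathcal G$ consist of $a$ and the $r_0$ labels larger than $r$. We may shuffle the rows in $\mathcal G$ uniformly, independently in each of the $m$ arrays, without changing the law of the data. The other rows are independent of these and have the same law before and after the change. It therefore suffices to compare the shuffled rows.

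Take as reference measure the law under which all entries of these rows are i.i.d.\ with law $\pi^*$, and let $\|\cdot\|$ be its $L^2$ norm. Given $\tau_a=\tau$, the shuffled rows have density
\[
L_\tau=\prod_{j=1}^m\bigg(\frac1{r_0+1}\sum_{b\in\mathcal G}\ \prod_{l=1}^B\frac{\pi^\tau(V^{(j)}_{bl})}{\pi^*(V^{(j)}_{bl})}\bigg),
\]
where $V^{(j)}$ is the $j$th array. One change thus moves the law of the data by at most $\frac12\|\int L_\tau\,d(\mu_1-\mu_0)(\tau)\|$ in total variation.

\textbf{Step 5: Bound the total variation.} The density $L_\tau=\sum_i\Lambda_i\tau^i$ is a polynomial in $\tau$, which we extend to complex $\tau$. The identity $\sum_y\pi^\tau(y)=1$ remains valid, so independence gives
\[
\|L_\tau\|^2=\Big(1+\frac{(1+\chi)^B-1}{r_0+1}\Big)^m,\qquad\chi:=\sum_{y\in\{-1,0,1\}}\frac{|\pi^\tau(y)-\pi^*(y)|^2}{\pi^*(y)} .
\]
Let $|\tau|=z:=(em)^{1/\ell}\ge e$. Then
\[
|\pi^\tau(\pm1)-\pi^*(\pm1)|\le2Tz^2(s+T),\qquad|\pi^\tau(0)-\pi^*(0)|\le4T^2z^2,\qquad\pi^*(0)\ge\tfrac12 .
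\]
It follows that
\[
\chi\le16T^2z^4+32T^4z^4\le17T^2z^4\le(z/e)^4\,\ell/B .
\]
If $\ell=\log(em)$, then $z=e$ and $(1+\chi)^B\le em$. If $\ell=B$, then $1+\chi\le z^4$ and $(1+\chi)^B\le(em)^4$. In both cases, the choice of $r_0$ gives $\|L_\tau\|^2\le e^{1/e}\le2$.

Cauchy's formula on the circle $|\tau|=z$ now yields $\|\Lambda_i\|\le\sqrt2\,z^{-i}$. The moments of $\mu_0$ and $\mu_1$ agree up to order $k$, and the higher moments differ by at most $2$. Hence one change costs at most $\sum_{i>k}\sqrt2\,z^{-i}\le z^{-k}$. Summing over the $r$ changes, the laws of the data under the two priors are at total variation distance at most
\[
rz^{-k}\le2k^5z^{5\ell-k}\le2k^5e^{-k/2}\le0.1,
\]
for $C_0$ large enough, since $k\ge C_0$.

\textbf{Final bound.} Let $S$ be an estimator, and consider the test that selects $\nu=1$ when $S>(M_0+M_1)/2$. By Step~5, its two error probabilities sum to at least $0.9$. Under one of the priors, it therefore errs with probability at least $0.45$. With probability at least $0.35$, it errs and $\mathcal E_\nu$ holds. In that case the configuration belongs to the required class, and \eqref{eq:gap} gives $|S-\DC|\ge h/800-h/1600$. The worst-case expected error is thus at least $0.35\,h/1600$, and \eqref{eq:h} concludes the proof.
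\end{proof}

\subsection{Technical lemma}

Priors with matching moments and different absolute means are standard \citep{lns,cailow}. We also need their second moments to be small.

\begin{lemma}\label{lem:priors}
For every $k\ge1$, there are probability measures $\mu_0,\mu_1$ on $[-1,1]$ with the same moments up to order $k$, such that
\[
\int\tau^2\,d\mu_\nu\le\frac1{k^2}\quad(\nu=0,1),\qquad\int|\tau|\,d(\mu_1-\mu_0)\ge\frac1{80k}.
\]
\end{lemma}

\begin{proof}
Let $\mu_\nu$ be the image of $J_k(\phi)(1+(-1)^\nu\cos3k\phi)\,d\phi$ on $[-\pi,\pi]$ under $\tau=\sin(\phi/2)$. By Lemma~\ref{lem:kernel},
\[
J_k(\phi)\cos3k\phi=\sum_{|j|\le2k-2}a_j\cos((3k+j)\phi),\qquad a_j\ge0,\quad\sum_ja_j=J_k(0).
\]
All these frequencies exceed $k$, while $\sin^{2i}(\phi/2)$ is a trigonometric polynomial of degree $i$. So the total mass and the even moments up to order $2k$ are those obtained from $J_k$ alone. The odd moments vanish by symmetry. Finally, $\int_{-\pi}^\pi|\sin(\phi/2)|\cos(N\phi)\,d\phi=-4/(4N^2-1)$ for every integer $N$. Hence
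\[
\int|\tau|\,d(\mu_1-\mu_0)=\sum_j\frac{8a_j}{4(3k+j)^2-1}\ge\frac{2J_k(0)}{25k^2}\ge\frac1{25\pi k}\ge\frac1{80k}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:plugin}}\label{app:plugin}

\begin{proof}
For one mini-batch, write $\xi_{ijl}=\xi(X_i,X_j,X_l)$ and, for $i\ne j$, let $\overline\xi_{ij}:=\frac1{B-2}\sum_{l\ne i,j}\xi_{ijl}$. Define
\[
W:=\frac1{B(B-1)}\sum_{i\ne j}|\overline\xi_{ij}|,\qquad
W_0:=\frac1{B(B-1)}\sum_{i\ne j}|\Delta(X_i,X_j)|,\qquad
\gamma:=\frac{(B-1)(B-2)}{B^2}.
\]
Note that $2/9\le\gamma\le1$ and $1-\gamma\le3/B$.

\textbf{1. Upper bounds.} By the triangle inequality, it suffices to treat $m=1$. We always have $\xi_{ijj}=0$. The terms with $j=i$, and those with $l=i$, each change $\widehat{\DC}_B$ by at most $1/B$. Hence $|\widehat{\DC}_B-\gamma W|\le2/B$. In the tie-free case these terms vanish almost surely, and $\widehat{\DC}_B=\gamma W$.

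Given $(X_i,X_j)$, the variable $\overline\xi_{ij}$ has mean $\Delta(X_i,X_j)$ and variance at most $(p_++p_-)/(B-2)$. Therefore
\[
\gamma\,\E|W-W_0|\le\gamma\sqrt{K/(B-2)}\le\sqrt{K/B}.
\]
The variance of a U-statistic of order two is at most $2/B$ times that of its symmetrized kernel \citep{hoeffding}. Thus $\Var W_0\le2\,\E[\Delta^2]/B\le2\,\DC/B$, and $\E W_0=\DC$. Also, $(1-\gamma)\DC\le3\,\DC/B\le\sqrt{3\,\DC/B}$. Combining the three terms,
\[
\E|\gamma W-\DC|\le\sqrt{K/B}+(\sqrt2+\sqrt3)\sqrt{\DC/B}.
\]
In addition, $\E|\gamma W-\DC|\le\E W+\DC\le K+\DC$. Proposition~\ref{prop:K} now gives all the stated upper bounds.

\textbf{2. Sharpness.} The expected error of $\widehat{\DC}_{m,B}$ is at least its bias, which does not depend on $m$. Use the configurations of Appendix~\ref{app:family} with $R=1$, $\pi_1(\pm1)=b\le1/4$ and $\varepsilon=b^2/2$. By \eqref{eq:Psi}, $\DC\le b$ in the tie-free version and $\DC\le b^2$ in the tied version. In both versions, the dissimilarities are metrics and the points are almost surely distinct, so $\widehat{\DC}_B=\gamma W$ almost surely.

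With probability $(1-2b)/4\ge1/8$, $X_i$ is an anchor and $X_j$ is a voter with $v_1=0$. Condition on such a pair. Then $p_+=p_-=b/2$ and $\Delta=0$. The sum $\Sigma=(B-2)\overline\xi_{ij}$ satisfies $\E\Sigma^2=\lambda:=(B-2)b$ and $\E\Sigma^4\le\lambda+3\lambda^2$. By H\"older's inequality,
\[
\E|\Sigma|\ge\frac{(\E\Sigma^2)^{3/2}}{(\E\Sigma^4)^{1/2}}\ge\frac12\min\{\lambda,\sqrt\lambda\}.
\]
For all other pairs, Jensen's inequality shows that the conditional mean of $|\overline\xi_{ij}|$ is at least $|\Delta|$. With $\omega:=\min\{b,\sqrt{b/B}\}$, we obtain $\E W\ge\DC+\omega/16$, and so
\begin{equation}\label{eq:bias}
\E\widehat{\DC}_B-\DC\ge\frac\omega{72}-\frac{3\,\DC}B .
\end{equation}

\emph{Tie-free class.} Take $b=\delta/4$. Then $3\,\DC/B\le3\omega/\sqrt B$, so \eqref{eq:bias} is at least $\omega/144$ when $B\ge432^2$. For smaller $B$, the quantity $\ell$ is bounded by an absolute constant, and the required lower bound follows from Theorem~\ref{thm:minimax}.

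\emph{General class.} Take the tied version with $b=\sqrt\delta/432$. Then $3\,\DC/B\le3b\omega\le\omega/144$, so the bias is at least $\omega/144$. This has order $\delta^{1/4}/\sqrt B$ when $\sqrt\delta\ge1/B$, which is the range where that term dominates $1/B$. For the remaining range, let $\mathcal D$ be uniform on $[0,1]$, $d_1\equiv0$ and $d_2(x,y)=\one\{x\ne y\}$. Then $\DC=0$, while $\widehat{\DC}_B=(B-1)/B^2$ almost surely.
\end{proof}

\end{document}
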